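\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\tO}{\tilde{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\clip}{clip}

\title{Exploration without a Covariance Matrix:\\ Learning Linear MDPs in Nearly Linear Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thompson Sampling and UCB for linear payoffs decide where to explore by consulting a $d\times d$ matrix. Their extensions to reinforcement learning store this matrix and more, although an optimal policy is described by one $d$-dimensional vector per step. We show that in a stationary environment none of this storage is needed. For linear Markov decision processes with horizon $H$, $N$ arms and parameters of norm at most $L$, we give an algorithm that keeps $\tO(dH)$ bits and has regret $\tO(LdH^4\sqrt{\min\{N,d\}\,T})$ in $T$ episodes. No coverage assumption or simulator is used. The memory is optimal up to logarithmic factors, and for $N\le 2d$ each step takes time nearly linear in the size of its input. To our knowledge, no earlier algorithm with $o(d^2)$ memory was known to learn these processes from polynomially many episodes. The main tool is a compression lemma: the states visited by any policy can be reproduced by a Thompson Sampling policy with identity covariance, whose mean can be learned from a stream.
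\end{abstract}

\section{Introduction}

A learner in an unknown environment must divide its effort between collecting reward and collecting information. When there are too many situations to treat one at a time, each available arm is described by a $d$-dimensional vector, its context, and expected payoffs are modeled as linear in the context. In the contextual bandit problem, the arm played has no effect on later contexts. In reinforcement learning it does, and an informative context may be reachable only through a long sequence of correct choices. The standard linear model for this situation is the \emph{linear Markov decision process} (linear MDP) \cite{JYWJ}. It consists of episodes of $H$ steps, and for $H=1$ it is the linear contextual bandit with i.i.d.\ contexts.

Thompson Sampling (TS) \cite{Thompson} explores by acting greedily on a randomly drawn parameter. In the version for linear payoffs analyzed by Agrawal and Goyal \cite{AG}, the parameter is Gaussian, and its covariance is proportional to the inverse of $I+\sum bb^\top$, where the sum is over the contexts played so far. A main attraction of this algorithm is its low computational cost. The matrix is the expensive part: it takes $d^2$ numbers to store, while the parameter takes $d$. Large applications therefore use diagonal approximations \cite{Graepel,CL}, to which the regret analysis does not apply.

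The gap is wider in reinforcement learning. Q-learning with linear features needs $O(d)$ memory for each step of the horizon, but has no general guarantee. The algorithms that provably explore keep covariance matrices together with either their past data or a list of their past policies. For tabular problems an algorithm is called \emph{model-free} if it uses much less memory than a model would \cite{Strehl}, and model-free algorithms with $\sqrt T$ regret are known \cite{JABJ}. The corresponding question for linear models is whether efficient exploration is possible in about the memory needed to write down a value function. There is reason for doubt, since quadratic memory is known to be necessary for fast solutions of several other linear problems \cite{Raz,SSV,DKS,Blanchard}.

In this paper we answer the question positively. Our algorithm stores a polylogarithmic number of vectors for each of the $H$ steps, and its regret is $\mathrm{poly}(d,H)\sqrt T$ up to logarithmic factors. It uses Gaussian sampling in two ways. Stochastic gradient descent with Gaussian perturbations takes the place of sampling from the posterior. A few TS policies with \emph{identity} covariance take the place of the entire history: whenever the algorithm needs its old data, it runs these policies and collects equivalent data again.

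\section{Problem setting and algorithm description}

\subsection{Problem setting}\label{sec:setting}

There are $N\ge2$ arms and an arbitrary measurable state space. All functions of the state are assumed measurable. Each of $T$ episodes starts from a state $s_1$ drawn independently from a fixed unknown distribution. At step $h=1,\dots,H$ the learner sees a context $b_h(s_h,a)\in\R^d$ for every arm $a$, with $\|b_h(s_h,a)\|\le1$. It plays an arm $a_h$, receives a reward $r_h\in[0,1/H]$, and moves to $s_{h+1}$. The law of $(r_h,s_{h+1})$ given the past depends only on $(h,s_h,a_h)$. Write
\[
\bar r_h(s,a)=\E[r_h\mid s_h=s,a_h=a],\qquad P_hV(s,a)=\E[V(s_{h+1})\mid s_h=s,a_h=a].
\]
We assume that for some $L\ge1$, every $h$, and every function $V$ with $|V|\le1$,
\begin{equation}\label{eq:linear}
\text{each of $\bar r_h$ and $P_hV$ has the form } (s,a)\mapsto b_h(s,a)^\top w \text{ with } \|w\|\le L .
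\end{equation}
The usual normalization \cite{JYWJ} is $L=\sqrt d$. For rewards in $[0,1]$, our regret bounds should be multiplied by $H$.

A policy is any rule for playing one episode, possibly randomized and history dependent. Let $v(\pi)$ be the expected total reward of $\pi$, let $v^*=\max_\pi v(\pi)$, and let $q_h^\pi$ be the law of $s_h$ under $\pi$. The regret ${\cal R}(T)$ is $Tv^*$ minus the expected total reward of the learner.

The \emph{memory} of a learner is the number of bits it carries from one step to the next. It cannot look at earlier contexts or choose the state it is in. Within a step, real arithmetic and random draws have unit cost. The numbers $d,H,N,L,T$ are known. We put $\ell=\ln(2dHNLT)$, and $\tO$ hides fixed powers of $\ell$. We write $\|b\|_A=\sqrt{b^\top Ab}$, and $\|q-q'\|_1=\sup_{|V|\le1}\int V\,d(q-q')$ for measures $q,q'$.

\subsection{The algorithm}\label{sec:algo}

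The algorithm runs in phases $m=1,2,\dots$, with sample size $n=2^m$ in phase $m$. Its other parameters are
\[
M=50\lceil\ln(6dH^2NT^3)\rceil,\qquad J=2\lceil dH\log_2(1+2T)\rceil .
\]
During a phase, every state $s$ has a fixed nonempty set $A_h(s)$ of \emph{active} arms at step $h$. A policy is \emph{admissible} if it plays only active arms. Ties are broken in favor of the arm with the lowest index.

We need a distribution $\kappa_h(\cdot|s)$ on $A_h(s)$ such that, for all $a\in A_h(s)$,
\begin{equation}\label{eq:design}
b_h(s,a)b_h(s,a)^\top\preceq D\,G_h(s),\qquad G_h(s):=\sum_{a'}\kappa_h(a'|s)\,b_h(s,a')b_h(s,a')^\top .
\end{equation}
The uniform distribution gives $D=N$. An approximate optimal design gives $D=2d$, and can be computed in polynomial time from the current contexts alone \cite{Khachiyan}. The algorithm is built from three procedures.

\paragraph{Sampling by gradient descent.} Given a stream of $n$ pairs $(x_t,y_t)$, draw $w_0\sim\N(0,16L^2I)$ and $z_1,\dots,z_n\sim\N(0,4)$ independently, and compute
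\begin{equation}\label{eq:sgd}
w_t=w_{t-1}+x_t\,(y_t+z_t-x_t^\top w_{t-1}),\qquad \tilde w=\frac1n\sum_{t=0}^{n-1}w_t .
\end{equation}
We allow any numerical error of norm at most $1/n$ in $\tilde w$. The procedure \textsc{Bracket} does this $M$ times, on fresh data each time, and stores the $M$ vectors. They define two functions of $b\in\R^d$:
\begin{align*}
f^+(b)&=(\text{the $(M/5)$-th largest of the values } b^\top\tilde w)+1/n,\\
f^-(b)&=(\text{the $(M/5)$-th smallest of the values } b^\top\tilde w)-1/n.
\end{align*}

\paragraph{Planning.} The procedure $\textsc{Plan}(\rho)$ takes an admissible policy $\rho$. It sets $V_{H+1}=W_{H+1}=0$ and treats $h=H,\dots,1$ in turn. One data point for step $h$ costs one episode: follow $\rho$ until $s_h$ is reached, draw $a_h\sim\kappa_h(\cdot|s_h)$, put $x=b_h(s_h,a_h)$, and finish the episode with any active arms. Call \textsc{Bracket} with labels $y=r_h+V_{h+1}(s_{h+1})$ to get $f_h^\pm$. Call it again with labels $y=W_{h+1}(s_{h+1})$ to get $g_h^\pm$. With $b=b_h(s,a)$, and $\clip$ denoting projection onto $[0,1]$, define
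\begin{align*}
Q_h(s,a)&=\clip f_h^+(b), & V_h(s)&=\max_{a\in A_h(s)}Q_h(s,a),\\
U_h(s,a)&=\clip\big(f_h^+(b)-f_h^-(b)+g_h^+(b)\big), & W_h(s)&=\max_{a\in A_h(s)}U_h(s,a).
\end{align*}
We call the result a \emph{plan}; it consists of $2HM$ vectors. Here $Q$ is an optimistic value function, and $U$ measures how much uncertainty can still be encountered in the episode.

\paragraph{Cloning.} For $\theta\in\R^d$, the \emph{spherical TS rule} at step $h$ draws $\xi\sim\N(0,I)$ and selects
\[
a^\theta_h(s)=\arg\max_{a\in A_h(s)}b_h(s,a)^\top(\theta+\xi).
\]
The procedure $\textsc{Clone}(\pi)$ runs an admissible policy $\pi$ for $(m+1)n$ episodes. It returns a policy that uses a spherical TS rule at every step. The $H$ mean vectors are learned in parallel from the same episodes, so we describe a single step $h$.

Put $\theta_{-1}=0$. For $k=0,\dots,m$, set $\lambda_k=2^k/n$, $Z_0=0$ and $\vartheta_0=\theta_{k-1}$. For $t=1,\dots,n$, observe $(s_h,a_h)$ in a new episode and update
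\begin{equation}\label{eq:clone}
Z_t=Z_{t-1}+\mathrm{round}\Big(b_h\big(s_h,a_h^{\vartheta_{t-1}}(s_h)\big)-b_h(s_h,a_h)\Big),\qquad
\vartheta_t=\theta_{k-1}-\frac{Z_t}{\lambda_kt}.
\end{equation}
Then set $\theta_k=\vartheta_n$. The output is $\theta_m$. In \eqref{eq:clone} the TS arm is only computed, not played. The rounding moves each coordinate to an adjacent multiple of $1/d$, at random and without bias.

\medskip
Algorithm \ref{alg:main} combines these procedures, and is stopped after $T$ episodes. A \emph{mixture} of policies picks one of them at the start of an episode and follows it throughout.

\begin{algorithm}[H]
\caption{Exploration with cloned history}\label{alg:main}
\begin{algorithmic}
\STATE Initially all arms are active.
\FOR{$m=1,2,\dots$}
\STATE Set $n=2^m$, empty the stack, and let $\pi_1$ play the first active arm.
\FOR{$j=1,\dots,J$}
\STATE Push $\pi_j$ on the stack with weight $1$.
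\WHILE{the top two entries have the same weight $k$}
\STATE Replace them by \textsc{Clone}(their equal mixture), with weight $2k$.
\ENDWHILE
\STATE Let $\rho_j$ mix the entries of the stack in proportion to their weights.
\STATE Run $\textsc{Plan}(\rho_j)$. Let $\pi_{j+1}$ play $\arg\max_{a\in A_h(s)}U_h(s,a)$.
\STATE Let $\hat\omega_j$ be the average of $W_1(s_1)$ over $n$ new episodes of $\rho_j$, computed to within $1/n$.
\STATE Retain the plan with the smallest $\hat\omega_j$ so far in this phase.
\ENDFOR
\STATE With the retained plan, set $A_h(s)\leftarrow\{a\in A_h(s):Q_h(s,a)\ge V_h(s)-W_h(s)\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Computational efficiency:} The sets $A_h(s)$ are not stored. The algorithm stores one plan for each finished phase, and repeats the eliminations in order when it arrives at a state. The stack behaves like a binary counter, so it has $O(\log J)$ entries. In total $O(H\ell^2)$ vectors are kept. Appendix \ref{app:bits} shows that $O(\ell)$ bits per coordinate suffice.

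\subsection{Our Results}

\begin{theorem}\label{th:main}
On every process satisfying \eqref{eq:linear}, Algorithm \ref{alg:main} uses $O(dH\ell^3)$ bits of memory and has regret
\[
{\cal R}(T)=\tO\big(L\,d\,H^4\sqrt{DT}\big).
\]
With the uniform design, $D=N$ and each step takes $O(Nd\ell^2)$ operations. With the approximate optimal design, $D=2d$ and each step takes $\mathrm{poly}(N,d,\ell)$ operations.
\end{theorem}

A routine information argument, given in Appendix \ref{app:lower}, shows that the memory can be improved only by logarithmic factors.

\begin{theorem}\label{th:lower}
Let $d\ge2$. For every learner with at most $(d-1)H/8$ bits of memory, there is a process satisfying \eqref{eq:linear} with $N=2$ and $L=\sqrt2$ on which ${\cal R}(T)\ge T/(4\sqrt d)$.
\end{theorem}

\begin{remark}
Ignore powers of $H$ and take $L=\sqrt d$. For a bounded number of arms, Theorem \ref{th:main} gives $\tO(d^{3/2}\sqrt T)$, the rate proved for least-squares value iteration with UCB \cite{JYWJ}. For any finite number of arms it gives $\tO(d^2\sqrt T)$, the rate proved for its TS counterpart \cite{RLSVI}. Both of those algorithms store all their data. We do not reach the minimax rate $\tO(d\sqrt T)$ of \cite{He,AJZ}, and our power of $H$ is larger than in all these works.
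\end{remark}

\subsection{Related Work}

For linear contextual bandits, Agrawal and Goyal \cite{AG} proved regret $\tO(d^{3/2}\sqrt T)$ for TS, allowing adaptively chosen contexts. For a fixed set of arms, Gopalan \cite{Gopalan} recently obtained $O(d\sqrt T)$ with a variant that still uses $O(d^2)$ storage. Sketching the covariance matrix saves memory when its spectrum decays \cite{KCC}. Otherwise the guarantees of fixed-size sketches can be vacuous, and adaptive sketches may grow to full rank \cite{Wen}. With i.i.d.\ contexts and few arms, exploration reduces to regression \cite{SLX}, which averaged gradient descent solves in linear memory \cite{BM}. The new content of Theorem \ref{th:main} therefore lies in long horizons, where exploration must be planned.

For linear MDPs, the closest work is that of Zanette and Wainwright \cite{ZW}. They obtain $\sqrt T$ regret with $\tO(d^3H^2)$ memory by storing past policies and replaying them in place of stored data. We use this idea of replay, which also underlies policy covers \cite{PCPG}. What we add is a way to compress the whole list of policies to a few vectors per step, and an analysis that tolerates the loss. John et al.\ \cite{John} study other ways of reducing the space used by least-squares value iteration.

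Several of our tools are borrowed. Estimating uncertainty from randomly initialized or randomly perturbed regressions appears in \cite{Osband,PHE,ACB}. Our proof of optimism uses Gaussian anti-concentration as in \cite{AG}, and our error bound adapts the analysis of averaged gradient descent in \cite{PJ,BM}. Imitating a policy by matching its expected features goes back to \cite{AN,Ziebart}. Moulin, Neu and Viano \cite{MNV} do the matching on the expert's own states, as we do, in order to match the expert's value. The loss minimized by \textsc{Clone} is a perturbed-optimizer loss \cite{Berthet}, and the doubling of $\lambda_k$ is a variant of recursive regularization \cite{AZ}. The stack is the merge-and-reduce scheme of \cite{BS}. Eliminating actions in MDPs is from \cite{EMM}, and treating uncertainty as a reward follows \cite{WDYS}.

\section{Regret Analysis: Proof of Theorem \ref{th:main}}

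\subsection{Challenges and proof outline}

Regret analyses for linear models rest on the fact that the matrix $I+\sum bb^\top$ only grows. Each visit to an uncertain context increases its determinant, and this cannot happen often. A learner that forgets loses this monotonicity. In reinforcement learning, moreover, the regression targets at step $h$ change whenever the estimates at step $h+1$ change, so the old data is needed again and again. Replaying old policies regenerates it, but the list of policies can have length of order $d$, and each of them takes at least $d$ numbers.

Our way around this starts from \eqref{eq:linear}, which implies that the law of $s_{h+1}$ depends on the policy only through the vector $\E\,b_h(s_h,a_h)$. To reproduce the states visited by a mixture of many policies, it is therefore enough to satisfy $d$ equations per step. For a spherical TS rule these equations say that the gradient of a convex function of $\theta$ vanishes, so they can be solved approximately from a stream (Lemma \ref{lem:clone}). The clone need not play the same arms as the original. The design $\kappa_h$ makes up for that.

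Cloning has an error of order $n^{-1/2}$ in total variation. This is much larger than the scale $1/n$ at which a covariance matrix matters for regression, so the replayed covariances still need not grow. We restore monotonicity in hindsight. From the state distribution of each $\pi_j$ we delete whatever is lost in \emph{any} later cloning (Lemma \ref{lem:survive}). The determinant argument applies to what remains, and the deleted mass is small on average. This shows that some plan in each phase has small uncertainty along every admissible policy (Lemma \ref{lem:cert}). After eliminating arms with that plan, every admissible policy is nearly optimal (Lemma \ref{lem:elim}). The replay in the next phase is then cheap in regret.

\subsection{Formal proof}

\begin{definition}
For a positive semidefinite matrix $\Sigma$, let $\Delta_\Sigma(b)=50L\|b\|_{(I+n\Sigma)^{-1}}+2/n$.
\end{definition}

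\begin{lemma}\label{lem:bracket}
Suppose that \textsc{Bracket} receives i.i.d.\ pairs with $\|x\|\le1$, $y\in[0,2]$ and $\E[y|x]=x^\top w$, where $\|w\|\le2L$. Let $\Sigma=\E\,xx^\top$. For each fixed $b$ with $\|b\|\le1$, with probability at least $1-3e^{-M/50}$,
\begin{equation}\label{eq:bracket}
b^\top w-\Delta_\Sigma(b)\le f^-(b)\le b^\top w\le f^+(b)\le b^\top w+\Delta_\Sigma(b).
\end{equation}
\end{lemma}

The proof is in Appendix \ref{app:bracket}. Every call uses fresh episodes, so by \eqref{eq:linear} the lemma applies to it conditionally on the past. For both calls at step $h$ of $\textsc{Plan}(\rho)$ we have $\Sigma=\int G_h\,dq_h^\rho$. The functions they bracket are $\bar r_h+P_hV_{h+1}$ and $P_hW_{h+1}$.

The next lemma is the compression step. The number of policies mixed in $\pi$ plays no role in it.

\begin{lemma}\label{lem:clone}
Let $\pi$ be admissible, let $n\le T$, and let $\pi'=\textsc{Clone}(\pi)$. For every $h$,
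\[
\E\,\|q_h^{\pi'}-q_h^\pi\|_1=O\big(LH\sqrt{\ell/n}\big).
\]
\end{lemma}
\begin{proof}
With $(s_h,a_h)$ generated by $\pi$ and an independent $\xi\sim\N(0,I)$, define
\[
F_h(\theta)=\E\Big[\max_{a\in A_h(s_h)}b_h(s_h,a)^\top(\theta+\xi)-b_h(s_h,a_h)^\top\theta\Big].
\]
This function is convex. It is nonnegative because $a_h$ is active, and $F_h(0)\le\sqrt{2\ln N}$ by the standard bound on a maximum of Gaussians. A subgradient at $\theta$ is
\[
\nabla F_h(\theta)=\E\big[b_h(s_h,a_h^\theta(s_h))-b_h(s_h,a_h)\big].
\]
This expression is $1$-Lipschitz in $\theta$, since contexts have norm at most $1$ and Pinsker's inequality gives $\|\N(\theta,I)-\N(\theta',I)\|_1\le\|\theta-\theta'\|$. So it is the gradient. The increments of $Z_t$ in \eqref{eq:clone} are unbiased estimates of $\nabla F_h(\vartheta_{t-1})$ of norm at most $3$. From these properties, Appendix \ref{app:grad} derives that the output $\theta^{(h)}$ for step $h$ satisfies
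\begin{equation}\label{eq:grad}
\E\|\nabla F_h(\theta^{(h)})\|\le\sqrt{\frac{2\sqrt{2\ln N}+100m}{n}}+\frac5{\sqrt n}=O\big(\sqrt{\ell/n}\big).
\end{equation}

Now fix the outputs and a function $V$ with $|V|\le1$. Write $P_hV=b_h^\top w$ with $\|w\|\le L$, and let $\bar V(s)=\E_\xi P_hV(s,a_h^{\theta^{(h)}}(s))\in[-1,1]$. Then
\[
\int V\,d(q^{\pi'}_{h+1}-q^\pi_{h+1})=\int\bar V\,d(q_h^{\pi'}-q_h^\pi)+w^\top\nabla F_h(\theta^{(h)}).
\]
Hence $\|q^{\pi'}_{h+1}-q^\pi_{h+1}\|_1\le\|q^{\pi'}_h-q^\pi_h\|_1+L\|\nabla F_h(\theta^{(h)})\|$. The two laws agree for $h=1$, so summing \eqref{eq:grad} proves the lemma.
\end{proof}

Lemma \ref{lem:bracket} concerns one context at a time, and there may be infinitely many states. We cannot expect it to hold at all of them, but we show that no policy can find the exceptions.

\begin{definition}
A state $s$ is \emph{bad} at step $h$ if, for some call of \textsc{Bracket} at step $h$ completed during the run and some arm $a$, \eqref{eq:bracket} fails for $b=b_h(s,a)$. Otherwise $s$ is \emph{good}. Let $C_h$ be the set of bad states. Define $\chi_{H+1}=0$, and
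\[
\chi_h(s)=1\ \text{ for } s\in C_h,\qquad \chi_h(s)=\max_aP_h\chi_{h+1}(s,a)\ \text{ for } s\notin C_h .
\]
Thus $\chi_h(s)$ is the largest probability of visiting a bad state when starting from $s$ at step $h$.
\end{definition}

Below, $\E^\pi$ denotes expectation over a new episode of $\pi$, with everything computed by the algorithm held fixed.

\begin{lemma}\label{lem:bad}
There is a random variable $\beta$ with $\E\beta\le1/(HT^2)$ such that, simultaneously for all policies $\pi$ and all $h$,
\[
\sum_{h'}q^\pi_{h'}(C_{h'})\le\beta\qquad\text{and}\qquad\E^\pi\chi_h(s_h)\le\beta .
\]
\end{lemma}
\begin{proof}
For $h\ge2$, consider the bounded set of vectors $z^\pi=\E^\pi b_{h-1}(s_{h-1},a_{h-1})$. Choose from it a basis $z^{\pi^{(1)}},\dots,z^{\pi^{(r)}}$ of its span whose volume is at least half the supremum. By Cramer's rule, every $z^\pi$ is a combination of these vectors with coefficients in $[-2,2]$. By \eqref{eq:linear}, $q_h^\pi(C)$ is a linear function of $z^\pi$ for every set $C$. So $q_h^\pi\le\nu_h:=2\sum_iq_h^{\pi^{(i)}}$ for every $\pi$. Let $\nu_1$ be the initial distribution.

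Each $\nu_h$ is deterministic and has mass at most $2d$. There are at most $T$ calls, so a fixed state is bad at step $h$ with probability at most $3NTe^{-M/50}$. By Fubini's theorem, $\beta=\sum_h\nu_h(C_h)$ has mean at most $6dHNTe^{-M/50}\le1/(HT^2)$. The first inequality of the lemma is immediate. For the second, apply the first to the policy that follows $\pi$ before step $h$ and then plays the maximizing arms in the definition of $\chi$.
\end{proof}

\begin{definition}
The \emph{uncertainty} of a plan is $\omega=\E_{s_1}W_1(s_1)$. Within a phase, $Q_h^\circ$, $V_h^\circ$ and $v^\circ$ denote the optimal action values, state values and total reward among admissible policies.
\end{definition}

\begin{lemma}\label{lem:elim}
Let $A'_h(s)$ be the sets left by elimination with a plan of uncertainty $\omega$. They are nonempty. Every policy that plays only arms in these sets has value at least $v^\circ-2H\omega-4H\beta$, and some such policy has value at least $v^\circ-2H\beta$.
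\end{lemma}
\begin{proof}
We first show by backward induction that, for $a\in A_h(s)$,
\begin{equation}\label{eq:sandwich}
Q_h(s,a)-U_h(s,a)-\chi_h(s)\le Q_h^\circ(s,a)\le Q_h(s,a)+\chi_h(s).
\end{equation}
All terms lie in $[0,1]$, so this is trivial when $s$ is bad. Let $s$ be good. The induction hypothesis gives $V_{h+1}-W_{h+1}-\chi_{h+1}\le V^\circ_{h+1}\le V_{h+1}+\chi_{h+1}$. Omitting arguments,
\[
f_h^+\ge\bar r_h+P_hV_{h+1}\ge Q_h^\circ-\chi_h ,
\]
which gives the right inequality because $Q_h^\circ\le1$. The left inequality is trivial if $U_h=1$. Otherwise $U_h\ge f_h^+-f_h^-+g_h^+$. Also $Q_h\le f_h^+$, since $f_h^+\ge0$. Therefore
\[
Q_h-U_h\le f_h^--g_h^+\le\bar r_h+P_h(V_{h+1}-W_{h+1})\le Q_h^\circ+\chi_h .
\]
This proves \eqref{eq:sandwich}.

At a good state, $W_h(s)\ge U_h(s,a)\ge P_hW_{h+1}(s,a)$ for every active $a$. So for admissible $\pi$ we have $\E^\pi W_{h+1}(s_{h+1})\le\E^\pi W_h(s_h)+q_h^\pi(C_h)$, and hence
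\begin{equation}\label{eq:W}
\E^\pi W_h(s_h)\le\omega+\beta\qquad\text{for all }h.
\end{equation}
Let $\mathrm{gap}_h(s,a)=V_h^\circ(s)-Q_h^\circ(s,a)$. By telescoping, $v^\circ-v(\pi)=\sum_h\E^\pi\mathrm{gap}_h(s_h,a_h)$. If $a\in A'_h(s)$, then \eqref{eq:sandwich} gives
\[
\mathrm{gap}_h(s,a)\le V_h(s)-Q_h(s,a)+W_h(s)+2\chi_h(s)\le2W_h(s)+2\chi_h(s).
\]
With \eqref{eq:W} and Lemma \ref{lem:bad}, this proves the bound for every policy on the sets $A'_h$.

Finally, let $\hat a$ and $a^\circ$ maximize $Q_h(s,\cdot)$ and $Q_h^\circ(s,\cdot)$ over $A_h(s)$. The arm $\hat a$ is never eliminated. If $a^\circ$ is eliminated, then
\[
Q_h^\circ(s,\hat a)\ge V_h(s)-W_h(s)-\chi_h(s)>Q_h(s,a^\circ)-\chi_h(s)\ge V_h^\circ(s)-2\chi_h(s).
\]
In either case $A'_h(s)$ contains an arm with gap at most $2\chi_h(s)$. A policy that plays such arms has value at least $v^\circ-2H\beta$.
\end{proof}

It remains to show that each phase finds a plan with small uncertainty. Fix a completed phase. Let $e_h$ be the sum, over the calls of \textsc{Clone} in this phase, of $k\|q_h^{\pi'}-q_h^\pi\|_1$, where $\pi$ is the input, $\pi'$ is the output, and $k$ is the weight given to $\pi'$. Each $\pi_j$ takes part in at most $\log_2J$ merges, so these weights sum to at most $J\log_2J$. The schedule of merges is deterministic, and Lemma \ref{lem:clone} gives
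\begin{equation}\label{eq:e}
\E\,e_h=\tO\big(JLH/\sqrt n\big).
\end{equation}

\begin{lemma}\label{lem:survive}
For every outcome of the phase and every $h$, there are measures $0\le\hat q_{i,h}\le q_h^{\pi_i}$, $i=1,\dots,J+1$, such that
\[
\sum_{i\le j}\hat q_{i,h}\le j\,q_h^{\rho_j}\quad\text{for all }j\le J,\qquad\text{and}\qquad\sum_{i=1}^{J+1}\|q_h^{\pi_i}-\hat q_{i,h}\|_1\le e_h .
\]
\end{lemma}
\begin{proof}
Start with $\hat q_{i,h}=q_h^{\pi_i}$ and go through the merges in order. A stack entry $\sigma$ of weight $k$ descends from a set ${\cal I}$ of $k$ indices. We maintain the inequality $\sum_{i\in{\cal I}}\hat q_{i,h}\le k\,q_h^\sigma$ for every entry.

Consider a merge with total weight $k$ and combined index set ${\cal I}$. Let $p$ and $p'$ be the laws of $s_h$ under its input and its output. Before the merge, $\sum_{i\in{\cal I}}\hat q_{i,h}\le kp$. Multiply each of these measures by the density $u=d(p\wedge p')/dp\in[0,1]$. Their sum is now at most $k(p\wedge p')\le kp'$, and the mass removed is at most $k\int(1-u)\,dp\le k\|p-p'\|_1$. This gives the second claim.

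Adding the maintained inequalities over the stack gives the first claim at the moment $\rho_j$ is formed. Later merges only decrease the measures, so it still holds at the end.
\end{proof}

\begin{lemma}\label{lem:cert}
In a completed phase, the retained plan has $\E\,\omega=\tO\big(LH^2\sqrt{Dd/n}\big)$.
\end{lemma}
\begin{proof}
Let $\omega_j$ be the uncertainty of the $j$-th plan, and let $\Sigma_{j,h}=\int G_h\,dq_h^{\rho_j}$. For this plan, at a good state, \eqref{eq:bracket} gives
\[
U_h(s,a)\le\min\{1,3\Delta_{\Sigma_{j,h}}(b_h(s,a))\}+P_hW_{h+1}(s,a).
\]
Under $\pi_{j+1}$ we have $W_h(s_h)=U_h(s_h,a_h)$. Summing over $h$, and using $W_h\le1$ at bad states,
\begin{equation}\label{eq:omega}
\omega_j\le\beta+\sum_h\E^{\pi_{j+1}}\min\{1,3\Delta_{\Sigma_{j,h}}(b_h(s_h,a_h))\}.
\end{equation}

Take the measures of Lemma \ref{lem:survive}, and define
\[
\hat\Sigma_{i,h}=\int G_h\,d\hat q_{i,h},\qquad B_{j,h}=I+\frac nJ\sum_{i\le j}\hat\Sigma_{i,h},\qquad x_{j,h}=\frac nJ\tr\big(B_{j,h}^{-1}\hat\Sigma_{j+1,h}\big).
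\]
These matrices depend on the whole phase. That is harmless, because the inequalities that follow hold for every outcome. By Lemma \ref{lem:survive}, $B_{j,h}\preceq I+n\Sigma_{j,h}$ for $j\le J$. So \eqref{eq:design} and the Cauchy--Schwarz inequality give
\[
\int\max_{a\in A_h(s)}\|b_h(s,a)\|_{(I+n\Sigma_{j,h})^{-1}}\,d\hat q_{j+1,h}(s)\le\sqrt{DJx_{j,h}/n}.
\]
On the remaining part of $q_h^{\pi_{j+1}}$ we bound the minimum in \eqref{eq:omega} by $1$. This yields
\begin{equation}\label{eq:omega2}
\omega_j\le\beta+\frac{6H}n+150L\sqrt{\frac{DJH}{n}\sum_hx_{j,h}}+\sum_h\|q_h^{\pi_{j+1}}-\hat q_{j+1,h}\|_1 .
\end{equation}

For $X\succeq0$ we have $\det(I+X)\ge1+\tr X$, so $\det B_{j+1,h}\ge(1+x_{j,h})\det B_{j,h}$. Since $B_{1,h}\succeq I$ and $B_{J+1,h}\preceq(1+2n)I$,
\[
\prod_{j=1}^J\Big(1+\sum_hx_{j,h}\Big)\le\prod_h\det B_{J+1,h}\le(1+2T)^{dH}\le2^{J/2}.
\]
Thus at least $J/2$ indices $j$ have $\sum_hx_{j,h}\le1$. By Lemma \ref{lem:survive}, for one of them the last term of \eqref{eq:omega2} is at most $\frac2J\sum_he_h$. Using \eqref{eq:e} and $J=\tO(dH)$,
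\[
\E\min_j\omega_j=\tO\big(LH\sqrt{Dd/n}+LH^2/\sqrt n\big).
\]
The retained plan has $\omega\le\min_j\omega_j+2\max_j|\hat\omega_j-\omega_j|$. Hoeffding's lemma, applied conditionally on each plan, gives $\E\max_j|\hat\omega_j-\omega_j|\le\sqrt{\ln(2J)/(2n)}+1/n$. The lemma follows.
\end{proof}

\paragraph{Proof of Theorem \ref{th:main}.}
Phase $m$ contains $J$ calls of \textsc{Plan}, $J$ estimates $\hat\omega_j$, and fewer than $J$ calls of \textsc{Clone}. Its full length $\tau_m$ is deterministic, and
\[
dH^22^m\le\tau_m\le J(2HM+m+2)2^m .
\]
Let $m^*$ be the last phase that is started. The regret in the first phase is at most $\min\{T,\tau_1\}\le\sqrt{T\tau_1}=\tO(H\sqrt{dT})$. We may therefore assume $m^*\ge2$, in which case $dH^22^{m^*-1}\le T$.

Let $\omega^{(m)}$ be the uncertainty of the plan retained in phase $m$. By Lemma \ref{lem:elim}, each elimination lowers $v^\circ$ by at most $2H\beta$. By the same lemma, every policy that is admissible in phase $m\ge2$ has value at least $v^*-2H\omega^{(m-1)}-2Hm\beta$. The algorithm plays only admissible policies. By Lemmas \ref{lem:bad} and \ref{lem:cert}, its regret after the first phase is at most
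\begin{align*}
2Hm^*T\,\E\beta+\sum_{m=2}^{m^*}2H\tau_m\,\E\,\omega^{(m-1)}
&=\tO\Big(LH^3\sqrt{Dd}\cdot dH^2\,2^{m^*/2}\Big)\\
&=\tO\big(LdH^4\sqrt{DT}\big).
\end{align*}
The bounds on memory and time are verified in Appendix \ref{app:bits}. \qed

\section{Conclusions}

Up to logarithmic factors, $dH$ bits are necessary and sufficient for $\sqrt T$ regret in linear MDPs. Exploring therefore takes essentially no more memory than storing the optimal value function. The covariance matrix of linear TS and UCB still drives our proof, but the algorithm never stores it.

The result has three limitations. Replay requires a fixed initial distribution, so Theorem \ref{th:main} does not cover the adversarial contexts of \cite{AG}. The algorithm enumerates the arms, whereas TS needs only to optimize a linear function over them. Finally, the regret is not minimax in $d$ or $H$, and we do not know whether the minimax rate is compatible with nearly linear memory.

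\appendix
\section{Deferred proofs}

\subsection{Proof of Lemma \ref{lem:bracket}}\label{app:bracket}

Consider one run of \eqref{eq:sgd} in exact arithmetic. Put $\delta_t=w_t-w$, $\bar\delta=\tilde w-w$ and $\eta_t=y_t-x_t^\top w$. Given $x_t$, the noise $\eta_t$ has mean zero and variance at most $1$. We have
\begin{equation}\label{eq:err}
\delta_t=(I-x_tx_t^\top)\delta_{t-1}+x_t(\eta_t+z_t).
\end{equation}

\paragraph{Anti-concentration:} Condition on $x_1,\dots,x_n$. By \eqref{eq:err} there are a fixed vector $u$ and fixed numbers $c_t$ with
\[
b^\top\bar\delta=\Big(u^\top w_0+\sum_tc_tz_t\Big)+Y,\qquad Y=-u^\top w+\sum_tc_t\eta_t .
\]
Let $\gamma^2=4L^2\|u\|^2+\sum_tc_t^2$. The term in parentheses is $\N(0,4\gamma^2)$ and independent of $Y$, and $\E Y^2\le\gamma^2$. If $\gamma=0$, then $b^\top\bar\delta=0$. Otherwise, the bound on the Gaussian density gives
\[
\Pr(b^\top\bar\delta\ge0)\ge\frac12-\frac{\E|Y|}{2\gamma\sqrt{2\pi}}\ge0.3 .
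\]
The same bound holds for $\Pr(b^\top\bar\delta\le0)$.

\paragraph{Concentration:} We claim that $\E\,\delta_t\delta_t^\top\preceq20L^2I$ for all $t$. For $t=0$ this matrix is $16L^2I+ww^\top$. For the induction step, $(I-xx^\top)^2\preceq I-xx^\top$ and \eqref{eq:err} give
\[
\E\,\delta_t\delta_t^\top\preceq20L^2(I-\Sigma)+5\Sigma\preceq20L^2I .
\]
By convexity the same bound holds for $\bar\delta$.

The vectors $\zeta_t=(\Sigma-x_tx_t^\top)\delta_{t-1}+x_t(\eta_t+z_t)$ are martingale differences, and $\delta_t-\delta_{t-1}=-\Sigma\delta_{t-1}+\zeta_t$. Summing over $t$ and adding $\bar\delta$ to both sides,
\[
(I+n\Sigma)\bar\delta=\bar\delta+\delta_0-\delta_n+\sum_{t=1}^n\zeta_t .
\]
Let $v=(I+n\Sigma)^{-1}b$. Since $x_t$ is independent of $\delta_{t-1}$,
\[
\E(v^\top\zeta_t)^2\le\E\big[(v^\top x_t)^2(x_t^\top\delta_{t-1})^2\big]+5v^\top\Sigma v\le25L^2v^\top\Sigma v .
\]
The triangle and Cauchy--Schwarz inequalities now give
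\[
\sqrt{\E(b^\top\bar\delta)^2}\le3\sqrt{20}\,L\|v\|+5L\sqrt{nv^\top\Sigma v}\le\sqrt{205}\,L\|b\|_{(I+n\Sigma)^{-1}} .
\]
By Markov's inequality, $|b^\top\bar\delta|>50L\|b\|_{(I+n\Sigma)^{-1}}$ has probability at most $0.1$.

\paragraph{Combining the runs:} By Hoeffding's inequality, each of the following fails with probability at most $e^{-M/50}$:
\begin{itemize}
\item at least $M/5$ runs have $b^\top\bar\delta\ge0$;
\item at least $M/5$ runs have $b^\top\bar\delta\le0$;
\item fewer than $M/5$ runs have $|b^\top\bar\delta|>50L\|b\|_{(I+n\Sigma)^{-1}}$.
\end{itemize}
Numerical errors move each order statistic by at most $1/n$. So these three events together imply \eqref{eq:bracket}. \qed

\subsection{Proof of inequality \eqref{eq:grad}}\label{app:grad}

Write $F=F_h$. Let $p_k$ minimize $F(\theta)+\frac{\lambda_k}2\|\theta-\theta_{k-1}\|^2$, and let
\[
g_k=\nabla F(p_k)=\lambda_k(\theta_{k-1}-p_k).
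\]
Fix $k$ and condition on $\theta_{k-1}$. Put $\hat g_t=Z_t-Z_{t-1}$ and $R_t=tg_k-Z_t=t\lambda_k(\vartheta_t-p_k)$. Then $R_t=R_{t-1}-(\hat g_t-g_k)$ and $\|\hat g_t-g_k\|\le5$. The gradient of a convex function is monotone, so
\[
\E\,R_{t-1}^\top(\hat g_t-g_k)=(t-1)\lambda_k\,\E\,(\vartheta_{t-1}-p_k)^\top\big(\nabla F(\vartheta_{t-1})-\nabla F(p_k)\big)\ge0 .
\]
It follows that $\E\|R_n\|^2\le25n$, that is,
\begin{equation}\label{eq:prox}
\E\|\lambda_k(\theta_k-p_k)\|^2\le25/n .
\end{equation}

Next let $u=\lambda_{k+1}(\theta_k-p_k)$, so that $\E\|u\|^2\le100/n$ and $\lambda_{k+1}(p_{k+1}-p_k)=u-g_{k+1}$. Monotonicity gives $(g_{k+1}-g_k)^\top(u-g_{k+1})\ge0$. This says that $g_{k+1}$ lies in the ball that has the segment from $g_k$ to $u$ as a diameter. Hence
\[
\|g_{k+1}\|\le\tfrac12\|g_k+u\|+\tfrac12\|g_k-u\|\le\sqrt{\|g_k\|^2+\|u\|^2}.
\]
Because $F\ge0$, we have $\frac{\lambda_0}2\|p_0\|^2\le F(0)$, and so $\|g_0\|^2\le2F(0)/n$. Therefore $\E\|g_m\|^2\le(2\sqrt{2\ln N}+100m)/n$. Finally, $\nabla F$ is $1$-Lipschitz, so $\|\nabla F(\theta_m)\|\le\|g_m\|+\|\theta_m-p_m\|$. As $\lambda_m=1$, \eqref{eq:prox} bounds the mean of the last term by $5/\sqrt n$. \qed

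\subsection{Memory and time}\label{app:bits}

At any moment the algorithm holds at most $\log_2T$ plans from finished phases, $O(1)$ plans from the current phase, and $O(\log J)$ cloned policies. It also holds $O(H)$ working vectors and $O(\ell)$ counters. A plan has $2HM$ vectors and a cloned policy has $H$, so there are $O(H\ell^2)$ vectors in all.

A step evaluates the $O(\ell^2)$ vectors that belong to the current $h$ on the $N$ contexts, selects order statistics, and makes $O(1)$ vector updates. This takes $O(Nd\ell^2)$ operations. If the optimal design is used, it is computed at the current state and then discarded.

It remains to bound the precision. In \textsc{Clone}, the stored vectors $Z_t$ and $\theta_k=\theta_{k-1}-2^{-k}Z_n$ have coordinates that are multiples of $1/(dn)$ of size at most $6n$. They are stored exactly with $O(\ell)$ bits per coordinate, and $\vartheta_t$ is recomputed when needed. For $\hat\omega_j$ we round each summand to a multiple of $1/n$.

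The runs of \eqref{eq:sgd} use at most $4dT$ standard normal draws in total. With probability at least $1-1/T$, none exceeds $\sqrt{2\ln(8dT^2)}$ in absolute value. If one does, the algorithm plays arbitrarily from then on, which adds at most $1$ to the regret. Otherwise all iterates are bounded by a polynomial in $d,L,T$. Then $O(\ell)$ bits per number suffice to perform each update of $w_t$ and of the running sum with error at most $1/(4n^2)$. This includes rounding the context and reward that are held for one step until the label is known. The maps $I-x_tx_t^\top$ have norm at most $1$, so the errors only add, and $\tilde w$ is within $1/n$ of its exact value. \qed

\subsection{Proof of Theorem \ref{th:lower}}\label{app:lower}

The states are $1,\dots,d-1$. Every state of an episode is uniform and independent of the past. The arms are $a=\pm1$, with contexts $b_h(s,a)=(1,a\,\mathbf e_s)/\sqrt2$, where $\mathbf e_s$ is the $s$-th unit vector of $\R^{d-1}$. Draw independent uniform signs $\varepsilon_{h,s}$. Rewards take values in $\{0,1/H\}$, with mean $(1+a\,\varepsilon_{h,s}/\sqrt d)/(2H)$. Then \eqref{eq:linear} holds with $L=\sqrt2$, and each play of an arm $a\ne\varepsilon_{h,s}$ costs regret $1/(H\sqrt d)$.

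Let $X$ be the content of the memory at the start of a given episode. Let $\varepsilon_{<h}$ denote the signs for the steps before $h$, and let $I_{h,s}$ be the mutual information between $\varepsilon_{h,s}$ and $(X,\varepsilon_{<h})$. By independence of the signs and the chain rule,
\[
\sum_{h,s}I_{h,s}\le I(\varepsilon;X)\le\frac{(d-1)H\ln2}{8}.
\]
Given $s_h=s$, the arm $a_h$ is a randomized function of $(X,\varepsilon_{<h})$. By Pinsker's inequality it is wrong with probability at least $\frac12-\sqrt{I_{h,s}/2}$. By concavity, the average of this over $h$ and $s$ is at least $\frac12-\sqrt{(\ln2)/16}>\frac14$. So every episode has expected regret at least $1/(4\sqrt d)$, and some choice of signs gives ${\cal R}(T)\ge T/(4\sqrt d)$. \qed

\end{document}
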